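# COMPLEXITY AND STABILITY OF A TYPICAL MARKOV ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how complexity and stability are related for a typical binary Markov chain of large order $k$, whose $2^k$ transition probabilities are drawn independently from a symmetric law. Let $\mathcal C$ be the number of bits, per input bit, needed to describe the errors of a system that predicts every bit of the chain. From every initial state, the chain forgets its past abruptly, at time $(1+o(1))k/\mathcal C$. Outside a disc of explicit radius, its nontrivial eigenvalues converge to a set produced by short periodic orbits, and this radius is sharp. For almost every Bayes rule with error rate $p$, the second eigenvalue has modulus $\sqrt{p^2+(1-p)^2}+o(1)$. As a consequence, the sample size sufficient to certify the stability of a prediction system falls from exponential to linear in $k$.

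**Keywords:** Markov chain prediction, system complexity, stability, cutoff, second eigenvalue, de Bruijn graph

## 1. Overview

Does the complexity of a system determine its stability? Ratsaby [16] studies this question for systems that predict a binary Markov chain of order $k$, called the environment. He measures complexity by the entropy of the error sequence, and stability by how well performance on a past sample carries over to a future one. He bounds the complexity and the change in performance from above, and observes that the two bounds decrease together. Upper bounds cannot show that one quantity determines the other. Moreover, the environment enters his stability bound through a mixing constant which is at least $2^{k-1}$ for $k\ge2$ [16, (3.53)]. The bound is therefore uninformative for samples shorter than about $4^k$.

The question goes back to May [12], who made it precise by asking about a typical large system with random coefficients. We do the same for the environment of [16], and obtain two-sided answers. The time a typical environment takes to forget its past satisfies

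$$\text{forgetting time}\times\text{complexity}=(1+o(1))\times\text{order}.$$

Its rate of return to equilibrium has an explicit limit as the order grows.

Section 2 gives an example and discusses earlier work, and Section 3 contains the definitions. Section 4 evaluates the complexity. The two main results, Theorems 4 and 5, are in Section 5. Section 6 treats performance and Section 7 concludes. The proofs of the theorems are in the appendix.

## 2. Introduction

Let $h$ be a binary function of $k$ bits and let $0<p<1/2$. Generate a sequence by computing $h(X_{t-k},\ldots,X_{t-1})$, inverting the result with probability $p$, and calling it $X_t$. Then $h$ is the Bayes rule for this environment. Its errors are independent, so its complexity is the binary entropy $H(p)$, whatever $h$ is. The stability of the environment does depend on $h$. In the following table $\lambda_2$ is the second eigenvalue of the transition matrix.

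| Bayes rule $h$ | Complexity | Forgetting time | Modulus of $\lambda_2$ |
|---|---|---|---|
| constant | $H(p)$ | $(1+o(1))k$ | $0$ |
| oldest bit | $H(p)$ | of order $k\log k$ | $(1-2p)^{1/k}$ |
| almost every $h$ | $H(p)$ | $(1+o(1))k/H(p)$ | $\sqrt{p^2+(1-p)^2}+o(1)$ |

The first two rows are elementary, since the chain consists of independent bits or of $k$ interleaved two-state chains. They show that no law can hold for all environments. The last row is a special case of our results.

The closest earlier work concerns chains whose underlying graph is random. Bordenave, Caputo and Salez [1] prove cutoff at the entropic time when the entries of each row are permuted at random. Coste [5] and Bordenave, Qiu and Zhang [3] bound the second eigenvalue in related models. Bordenave and Zhu [4] obtain a matching lower bound for the directed configuration model, under assumptions on the degrees, from fluctuations of traces. See also [7].

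Those results do not apply to a chain of order $k$, whose graph is the fixed de Bruijn graph. This graph is not locally a tree, since almost every edge lies in an undirected four-cycle. It is also not an expander, since it can be bisected by cutting a fraction $O(1/k)$ of its edges [11]. Only the weights are random. We know of no earlier determination of the mixing time or the second eigenvalue in this setting.

For the forgetting time, we take from [1] the use of walk weights and of an explicit approximation to the stationary law. A second moment estimate adapted to overlapping words treats one initial state, and Talagrand's inequality extends it to all of them.

For the spectrum, we study the characteristic polynomial, following [2, 6]. We estimate only its first $k^2$ coefficients, out of $2^k$, and use the adjugate matrix to show that this suffices. For the matching lower bound, we take differences of traces that cancel all closed walks except a family of simple cycles.

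## 3. Setup

We write $\log$ for the logarithm to base 2. Unless stated otherwise, limits are taken as $k\to\infty$.

### 3.1. Environment

Let $\mathbb S=\{-1,1\}^k$ and $N=2^k$. (The order $k$ is denoted by $k^*$ in [16].) For a state $s$ and a bit $x$, let $s\cdot x$ be the state obtained by appending $x$ and deleting the oldest bit. An *environment* is a stationary Markov chain $S_t=(X_{t-k+1},\ldots,X_t)$ with transition matrix

$$Q(s,s\cdot x)=\frac{1+x\xi_s}{2},\qquad -1<\xi_s<1. \tag{3.1}$$

Its law is $\mathbb P$ and its stationary distribution is $\pi$. Its eigenvalues are ordered so that $1=\lambda_1>|\lambda_2|\ge\cdots$. The total variation distance

$$d_s(t):=\|Q^t(s,\cdot)-\pi\|_{TV}$$

is non-increasing in $t$.

### 3.2. Typical environment

Fix a symmetric random variable $\xi$ with values in $(-1,1)$ and $\sigma^2:=\mathbf E\xi^2>0$. Let the $\xi_s$ be independent copies of $\xi$. We use $\mathbf P$ and $\mathbf E$ for this randomness. Put $q=(1+\xi)/2$ and

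$$\bar H:=\mathbf E H(q)\in(0,1),\qquad \theta^2:=\mathbf E\left[q^2+(1-q)^2\right]=\frac{1+\sigma^2}{2}. \tag{3.2}$$

If $q$ is uniform, then $Q$ is distributed according to Lebesgue measure on all environments of order $k$. In this case $\bar H=1/(2\ln2)$ and $\theta=\sqrt{2/3}$. If $\xi=\pm(1-2p)$, we obtain the example of Section 2 with a uniformly chosen $h$.

### 3.3. Walks

A *walk* is a sequence of transitions $s\to s\cdot x$. Its *weight* is the product of their probabilities. For $j\le k$ there is at most one walk of length $j$ between two given states, and for $j=k$ there is exactly one. Let $T$ be the matrix (3.1) with all $\xi_s=0$. Then $T^j=\Pi$ for $j\ge k$, where every entry of $\Pi$ is $1/N$.

Rooted closed walks of length $j$ correspond to the $2^j$ binary words of length $j$. A *primitive necklace* $\gamma$ is a rotation class of words that are not proper powers. If its length $|\gamma|$ is at most $k$, it defines a simple cycle. Distinct primitive necklaces of length at most $k/2$ define disjoint cycles, because two sequences with periods $i$ and $j$ that agree on $i+j$ consecutive places are equal [9].

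### 3.4. System

A *system* of memory $\kappa$ consists of a margin function $f:\{-1,1\}^\kappa\to\mathbb R\setminus\{0\}$ and thresholds $a,b\ge0$. This includes the signed width functions of [16]. Write $f_t=f(X_{t-\kappa},\ldots,X_{t-1})$.

When $|f_t|\ge a$, the system predicts $\operatorname{sgn}f_t$ and outputs $Y_t=-X_t\operatorname{sgn}f_t$, which equals $1$ exactly when it errs. Otherwise it abstains. We assume that it predicts with positive probability. On an input of length $n$, let $\nu$ be the number of predictions and $Y^{(\nu)}$ the output.

### 3.5. Discrepancy

The prediction error and the margin error of a system are

$$L:=\mathbb P\left(X_tf_t<0\;\middle|\;|f_t|\ge a\right),\qquad L^{(b)}:=\mathbb P(X_tf_t<b).$$

We call the system *admissible* if $L\le L^{(b)}$. The admissible systems of [16] have this property by Proposition 9 there.

Let $\hat L_m^{(b)}$ be the frequency of margin errors on a past sample of length $m$. Let $\hat L_n$ be the fraction of wrong predictions among the $\nu$ made on a future sample of length $n$. The *discrepancy* is $\Upsilon_{m,n}:=\hat L_n-\hat L_m^{(b)}$.

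## 4. Complexity

In [16] the complexity of a system is $\frac1nH(Y^{(\nu)}\mid\nu)$. We first identify its largest limiting value in a given environment.

**Definition 1.** (*Complexity*) The complexity of an environment is its entropy rate,

$$\mathcal C=\mathcal C(Q):=\sum_s\pi(s)H\left(\frac{1+\xi_s}{2}\right).$$

**Proposition 2.** *In any environment, every system satisfies $\limsup_{n\to\infty}\frac1nH(Y^{(\nu)}\mid\nu)\le\mathcal C$. For a system that never abstains, the limit exists and equals $\mathcal C$.*

*Proof.* The output is a function of $n+\kappa$ consecutive input bits, whose entropy is $n\mathcal C+O(1)$ as $n\to\infty$. If the system never abstains, then $\nu=n$, and these bits can be recovered recursively from the output and the first $\kappa$ of them. □

**Theorem 3.** (*Typical complexity*) *For every bounded measurable $g$, the sum $\sum_s\pi(s)g(\xi_s)$ converges to $\mathbf Eg(\xi)$ in probability. In particular, $\mathcal C\to\bar H$ in probability.*

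The proof is in Section A.2.

## 5. Stability

Suppose that the first state of the future sample comes $t$ steps after the last state of the past sample. The total variation distance between the joint law of the two samples and the product of their laws is then $\sum_s\pi(s)d_s(t)$. The next theorem shows that this dependence disappears abruptly, at a time determined by the complexity.

**Theorem 4.** (*Forgetting time*) *For every fixed $0<\eta<1$, in probability,*

$$\min_{s\in\mathbb S}d_s\left(\left\lfloor(1-\eta)\frac{k}{\mathcal C}\right\rfloor\right)\to1,\qquad \max_{s\in\mathbb S}d_s\left(\left\lceil(1+\eta)\frac{k}{\mathcal C}\right\rceil\right)\to0 .$$

The proof is in Section A.2. Under Lebesgue measure, the forgetting time is $(2\ln2+o(1))k$.

We turn to stability in the sense of May, which is the rate at which a perturbation of the equilibrium eventually decays. For each primitive necklace $\gamma$, let $W_\gamma$ be a product of $|\gamma|$ independent copies of $q$. Take these products to be independent, and define

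$$F_\infty(z):=\prod_{j\ge1}\ \prod_{|\gamma|=j}\frac{1-W_\gamma z^j}{1-2^{-j}z^j}. \tag{5.1}$$

**Theorem 5.** (*Spectrum*) *The environments of all orders and the variables $W_\gamma$ can be defined on one probability space so that the following hold.*

*(i) Almost surely, the product (5.1) converges in $|z|<1/\theta$, and*

$$\frac{\det(I-zQ)}{1-z}\to F_\infty(z)$$

*uniformly on compact subsets of that disc. In the region $|\lambda|>\theta$, the eigenvalues of $Q$ other than $1$ converge, with multiplicities, to the solutions of the equations $\lambda^{|\gamma|}=W_\gamma$.*

*(ii) For every $0<r<\theta$ there is $c>0$ such that, with probability tending to one, $Q$ has more than $ck$ eigenvalues of modulus greater than $r$.*

*Consequently, in probability,*

$$|\lambda_2|\to\max\left\{\theta,\ \sup_\gamma W_\gamma^{1/|\gamma|}\right\}, \tag{5.2}$$

*and the limit is almost surely smaller than $1$.*

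The proof is in Sections A.3 and A.4. The radius $\theta$ is also determined by an entropy. It equals $2^{-H_2/2}$, where $H_2=-\log\mathbf E[q^2+(1-q)^2]$ is the collision entropy of a transition. Only short periodic orbits, such as a constant sequence, can make the return to equilibrium slower.

Theorem 4 gives a critical value for the stability test of [16]. For a finite class $\mathcal A$ of systems and $0<\delta\le1$, put

$$e_n:=4\sqrt{\frac{k}{\mathcal C\,n}\ln\frac{2|\mathcal A|}{\delta}}. \tag{5.3}$$

**Theorem 6.** (*Critical value*) *With probability tending to one, the environment has the following property. For all $m,n\ge1$, all $\delta,\omega\in(0,1]$, and every finite class $\mathcal A$ of admissible systems of memory at most $k$,*

$$\mathbb P\left(\text{some system in }\mathcal A\text{ has }\nu\ge\omega n\text{ and }\Upsilon_{m,n}>\frac{e_n}{\omega}+e_m\right)\le\delta .$$

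The proof is in Section A.5. The class may depend on $Q$. For one system and fixed accuracy, confidence and $\omega$, samples of length $O(k/\mathcal C)$ suffice.

## 6. Performance

The same quantity controls the estimate of the prediction error.

**Theorem 7.** (*Performance guarantee*) *With probability tending to one, the environment has the following property. For all $n\ge1$, all $\delta,\omega\in(0,1]$, and every finite class $\mathcal A$ of systems of memory at most $k$,*

$$\mathbb P\left(\text{some system in }\mathcal A\text{ has }\nu\ge\omega n\text{ and }|L-\hat L_n|>\frac{e_n}{\omega}\right)\le\delta .$$

The proof is in Section A.5. By Theorem 3, the Bayes error converges to $\mathbf E\min(q,1-q)$. When the noise level is the same in all states, this error determines both complexity and stability.

**Corollary 8.** *Fix $0<p<1/2$. For all but a vanishing fraction of the functions $h$, the environment of Section 2 has forgetting time $(1+o(1))k/H(p)$ and satisfies $|\lambda_2|=\sqrt{p^2+(1-p)^2}+o(1)$.*

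*Proof.* Apply Theorems 4 and 5 with $\xi=\pm(1-2p)$. Here $W_\gamma^{1/|\gamma|}\le1-p<\theta$ for every $\gamma$. □

## 7. Conclusions

In a typical environment, complexity and order determine the forgetting time to first order. The collision entropy and the short periodic orbits determine the eventual rate of return to equilibrium. At a given order, a more complex environment forgets sooner and yields a smaller critical value. This is opposite to the trend in [16]. There is no contradiction, since that paper varies the confidence threshold within one environment.

Theorems 4 and 5 are two-sided. Theorems 6 and 7 are upper bounds, and we do not claim that they are optimal.

## Appendix

Auxiliary notation is local to each section.

### A.1. Concentration and anti-concentration

We use three published results.

**Lemma 9.** (Talagrand [18]) *Let $A$ and $B$ be events in a finite product of probability spaces, and let $u\ge0$. Suppose that for each $x\in B$ there is a non-negative vector $c$ with $\|c\|_2\le1$ such that $\sum_{v:x_v\ne x'_v}c_v\ge u$ for all $x'\in A$. Then $P(A)P(B)\le e^{-u^2/4}$.*

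**Lemma 10.** (Bonami; see [14, Corollary 9.6]) *Let $M$ be a multilinear polynomial of degree at most $d$ in independent symmetric variables $\zeta_i$ satisfying $E\zeta_i^4\le B(E\zeta_i^2)^2$. Then $EM^4\le\max(B,9)^d(EM^2)^2$.*

**Lemma 11.** (Razborov and Viola [17]; see [13, Theorem 1.3]) *Let $M$ be a multilinear polynomial of degree $d$ in independent uniform signs. Suppose that $j$ of its monomials of degree $d$ involve pairwise disjoint sets of variables and have coefficients of modulus at least $1$. Then $P(|M|<1/2)\le Bj^{-1/(d2^{d+1})}$, where $B$ is an absolute constant.*

### A.2. Proof of Theorems 3 and 4

Put $t_\pm=\lfloor(1\pm\eta)k/\bar H\rfloor$. Choose $H_-<\bar H<H_+$ such that $(1+\eta)H_->\bar H>(1-\eta)H_+$. Let

$$J=\lceil4/\bar H\rceil+1,\qquad \ell=\lfloor c_0k\rfloor,\qquad \ell'=\lceil8J\ell/H_-\rceil .$$

We take $c_0>0$ so small that, for large $k$,

$$\ell'\le k/5,\qquad H_-(t_+-2\ell-2\ell')\ge k,\qquad t_-\ge2\ell,\qquad 3\ell+\ell'+H_+t_-\le k. \tag{A.1}$$

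Define the probability distribution

$$\hat\pi(y):=\frac1N\sum_xQ^{\ell'}(x,y).$$

It satisfies $\hat\pi(y)\le2^{\ell'-k}$.

#### A.2.1. Bounding the weights of short walks

Let $\Lambda(\xi)$ be the maximum of $\prod_{i<\ell}(1+|\xi_{s_i}|)/2$ over all walks $s_0,\ldots,s_\ell$. Every entry of $Q^\ell$, and hence of $Q^j$ for $j\ge\ell$, is at most $\Lambda$. Replacing variables by zero does not increase $\Lambda$.

**Claim 12.** *The event $\mathcal G=\{\Lambda\le k^{-10}\}$ has probability tending to one.*

*Proof.* Let $\alpha>0$ be small, and choose $u<1$ with $\mathbf P(|\xi|>u)\le\alpha^2$. The probability that more than half of $j$ given distinct states have $|\xi_s|>u$ is at most $(2\alpha)^j$. Consider the departure states of each simple cycle, and of each self-avoiding walk of length at least $\ell/2$. The probability that this happens for any of them is at most

$$\sum_{j\ge1}(4\alpha)^j+2^k\sum_{j\ge\ell/2}(4\alpha)^j=O(\alpha)+o(1).$$

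Loop erasure splits the steps of any walk into simple cycles and one self-avoiding walk. Outside the event above, a walk of length $\ell$ therefore has at least $\ell/4$ steps with $|\xi_s|\le u$. Thus $\Lambda\le((1+u)/2)^{\ell/4}$. Since $\alpha$ can be arbitrarily small, the claim follows. □

#### A.2.2. Clean walks

Fix an initial state $s$, and let $\mathcal N$ be the set of states reachable from it in fewer than $\ell$ steps. Condition on the variables in $\mathcal N$, and write $\mathbf P_s,\mathbf E_s$ for the conditional law. Let $\bar\xi$ agree with $\xi$ on $\mathcal N$ and vanish elsewhere, and let $\bar Q$ be its transition matrix. We assume that

$$\Lambda(\bar\xi)\le k^{-10}, \tag{A.2}$$

which holds on $\mathcal G$. All estimates below are uniform in $s$ and in the conditioned values satisfying (A.2).

A walk $\gamma=(s_0,\ldots,s_t)$ from $s$, with $t\le t_+$, spells a word $x_{1-k}\cdots x_t$. A *window* is a block of $\ell$ consecutive letters. Call $\gamma$ *clean* if every window ending at a time $u\ge\ell$ occurs only once in this word. A clean walk has three properties.

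* **(C1)** Each state $s_u$ with $u\ge\ell$ is visited only once. This includes every state of $\gamma$ outside $\mathcal N$.
* **(C2)** If $u\ge2\ell$, then $s_u\notin\mathcal N$. Indeed, the first $k-\ell$ letters of a state in $\mathcal N$ form a block of $s$, whereas those of $s_u$ contain the window ending at time $u-\ell$.
* **(C3)** Let $\Gamma=\{s_\ell,\ldots,s_t\}$. Any walk that takes a step from $\Gamma$ which is not a step of $\gamma$ is outside $\Gamma$ at the next $k-\ell$ times. At those times its state contains a unique window of $\gamma$, followed by a letter that does not follow it in $\gamma$.

If the window ending at $u\ge\ell$ equals a specified earlier window, then its letters are determined by the letters up to time $u-\ell$. By (A.2), a walk generated by $\bar Q$ is therefore clean with probability at least $1-(t+k)^2k^{-10}\ge1-k^{-7}$.

Let $w_u=Q(s_u,s_{u+1})$, and let $W(\gamma)$ be the weight of $\gamma$. Let $w_0^*,w_1^*,\ldots$ be independent variables whose law has density $2q$ with respect to the law of $q$. By symmetry, the mean of $-\log w_u^*$ is $\bar H$. For a clean walk, (C1) and (C2) give

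$$\mathbf E_s\left[W(\gamma)\,g(w_{2\ell},\ldots,w_{t-1})\right]=\bar W(\gamma)\,\mathbf E\,g(w^*_{2\ell},\ldots,w^*_{t-1}) \tag{A.3}$$

for every bounded $g$, where $\bar W$ is the weight under $\bar Q$.

#### A.2.3. Before the forgetting time

Let $\mathcal B$ be the set of endpoints of the walks of length $t_-$ from $s$ that satisfy $w_{2\ell}\cdots w_{t_--1}\ge2^{-H_+t_-}$. There are at most $2^{2\ell+H_+t_-}$ such walks, so $\hat\pi(\mathcal B)\le2^{-\ell}$ by (A.1). By (A.3) and the law of large numbers, $\mathbf E_sQ^{t_-}(s,\mathcal B)\to1$. Hence

$$\mathbf E_s\|Q^{t_-}(s,\cdot)-\hat\pi\|_{TV}\to1. \tag{A.4}$$

#### A.2.4. After the forgetting time

Now let $t=t_+$. Call a walk *good* if it is clean and

$$w_u\cdots w_{u+\ell-1}\le2^{-H_-\ell}\qquad\text{for all }2\ell\le u\le t-\ell.$$

Let $\mu(y)$ be the total weight of the good walks from $s$ to $y$. The variables $-\log w^*_u$ are non-negative, with mean greater than $H_-$. Chernoff's bound and (A.3) give

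$$\mathbf E_s\mu(\mathbb S)\ge1-2k^{-7}. \tag{A.5}$$

Let $\mathcal Y$ be the set of states whose windows are pairwise distinct and do not occur in $s$. Since $t\ge k$, the measure $\mu$ is supported on $\mathcal Y$.

For $y\in\mathcal Y$, consider the walks of length $\ell'$ that end at $y$. A state $j$ steps before $y$ ends with the first $k-j$ letters of $y$, so its last window determines $j$. Its first $k-\ell$ letters contain the first window of $y$, so it is outside $\mathcal N$. These walks therefore form a binary tree whose edge weights are independent copies of $q$.

Given the weights $q_1,\ldots,q_{\ell'}$ on one branch, numbered from $y$, the conditional mean of $N\hat\pi(y)$ is

$$\Phi(q_1,\ldots,q_{\ell'})=q_1\cdots q_{\ell'}+\frac12\sum_{j=0}^{\ell'-1}q_1\cdots q_j\le k.$$

Put $\phi=\mathbf E\Phi(w_1^*,\ldots,w^*_{\ell'})$. Summing over branches gives $\mathbf E_s(N\hat\pi(y))^2=\phi$, so

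$$N\,\mathbf E_s\sum_{y\in\mathcal Y}\hat\pi(y)^2\le\phi. \tag{A.6}$$

By uniqueness of windows, a clean walk $\gamma$ meets the tree of its endpoint only in its own last $\ell'+1$ states. Write $\Phi_\gamma=\Phi(w_{t-1},\ldots,w_{t-\ell'})$. By (A.3) and (A.5),

$$\phi':=N\,\mathbf E_s\sum_y\mu(y)\hat\pi(y)=\mathbf E_s\sum_{\gamma\text{ good}}W(\gamma)\Phi_\gamma\ge\phi-2k^{-6}. \tag{A.7}$$

**Claim 13.** *For large $k$, $N\,\mathbf E_s\sum_y\mu(y)^2\le\phi'+2^{-\ell}$.*

*Proof.* Fix a clean walk $\gamma$ ending at $y$. Condition also on the variables at its departure states, and suppose that it is good. Let $Q_\gamma$ be the matrix obtained by keeping the variables at $s_\ell,\ldots,s_{t-1}$ and setting all others to zero. Put $t'=t-2\ell$.

Bound $\mu(y)$ by the weight of all clean walks to $y$. By (C1), taking the conditional mean sets the unconditioned variables to zero. By (C2), these walks avoid $\mathcal N$ from time $2\ell$ on. The conditional mean of $\mu(y)$ is thus at most $\max_xQ_\gamma^{t'}(x,y)$, and it suffices to prove that

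$$Q_\gamma^{t'}(x,y)\le(\Phi_\gamma+2^{-\ell})/N\qquad\text{for all }x. \tag{A.8}$$

Let $\psi(j)=\min(H_-j,k)$, a subadditive function. We first show that

$$Q_\gamma^j(x,v)\le2^{3J\ell-\psi(j)}\qquad(x\in\mathbb S,\ v\in\Gamma,\ j\le t). \tag{A.9}$$

By (C3), the time a walk spends in $\Gamma$ consists of at most $J$ runs, each following $\gamma$. Their starting times, starting states and lengths can be chosen in at most $(t+2)^{3J}$ ways. Since $\gamma$ is good, a run of $i$ steps has weight at most $2^{2\ell-\psi(i)}$.

Each run is preceded by a connecting piece, possibly empty, with prescribed endpoints. All steps of this piece, except perhaps the first, have weight $1/2$. The total weight of the possible pieces of length $i$ is thus at most twice an entry of $T^i$, hence at most $2^{1-\psi(i)}$. Multiplying these bounds proves (A.9).

Now split the walks counted in (A.8) into two groups. Those that avoid $\Gamma$ at all times in $[\ell',t'-\ell']$ contribute at most

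$$\left(Q_\gamma^{\ell'}\,T^{t'-2\ell'}\,Q_\gamma^{\ell'}\right)(x,y)=\Phi_\gamma/N,$$

because $t'-2\ell'\ge k$. For $j$ in that interval, (A.1) gives

$$\psi(j)+\psi(t'-j)\ge k+H_-\ell'\ge k+8J\ell.$$

We sum over the time and place of a visit to $\Gamma$ and use (A.9) twice. The remaining walks then contribute at most $(t+1)^22^{-k-2J\ell}\le2^{-k-\ell}$. □

Combining (A.6), (A.7) and Claim 13, we obtain

$$N\,\mathbf E_s\sum_{y\in\mathcal Y}(\mu(y)-\hat\pi(y))^2\le\phi-\phi'+2^{-\ell}\to0.$$

Since $\mu\le Q^t(s,\cdot)$, the distance $\|Q^t(s,\cdot)-\hat\pi\|_{TV}$ is at most $1-\mu(\mathbb S)+\sum_{y\in\mathcal Y}|\mu(y)-\hat\pi(y)|$. The Cauchy–Schwarz inequality now gives

$$\mathbf E_s\|Q^{t_+}(s,\cdot)-\hat\pi\|_{TV}\to0. \tag{A.10}$$

#### A.2.5. Finalizing

Let $f$ be either $\|Q^{t_+}(s,\cdot)-\hat\pi\|_{TV}$ or $1-\|Q^{t_-}(s,\cdot)-\hat\pi\|_{TV}$, regarded as a function of the variables outside $\mathcal N$. Couple the chains in two environments until they visit a state where the environments differ. This shows that

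$$|f(\xi)-f(\xi')|\le\sum_{v:\xi_v\ne\xi'_v}c_v(\xi),$$

where

$$c_v(\xi)=\sum_{j<t_+}Q^j(s,v)+\frac1N\sum_{j<\ell'}\sum_xQ^j(x,v).$$

We have $\sum_vc_v\le2t_+$. A state $v\notin\mathcal N$ cannot be reached from $s$ before time $\ell$, so on $\mathcal G$ it has $c_v\le2t_+k^{-10}$. Hence $\sum_{v\notin\mathcal N}c_v^2\le k^{-7}$ on $\mathcal G$.

Fix $\alpha>0$. By (A.4) and (A.10), $\mathbf P_s(f\le\alpha)\ge1/2$ for large $k$. Lemma 9 gives

$$\mathbf P_s\left(\mathcal G\cap\{f>2\alpha\}\right)\le2e^{-\alpha^2k^7/4}.$$

This is also true when (A.2) fails, since the event is then empty. We sum over the $2^k$ initial states and apply Claim 12. In probability,

$$\max_s\|Q^{t_+}(s,\cdot)-\hat\pi\|_{TV}\to0,\qquad\min_s\|Q^{t_-}(s,\cdot)-\hat\pi\|_{TV}\to1.$$

Averaging the first statement with respect to $\pi$ gives $\|\pi-\hat\pi\|_{TV}\to0$. So both statements hold with $\pi$ in place of $\hat\pi$.

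To prove Theorem 3, assume $\mathbf Eg(\xi)=0$. Let $\mathcal Y_0$ be the set of states with pairwise distinct windows, so that $|\mathcal Y_0|/N\to1$. For $y\in\mathcal Y_0$, the tree description shows that $\hat\pi(y)$ has mean $1/N$ and is independent of $\xi_y$. In particular, $\mathbf E\hat\pi(\mathcal Y_0)\to1$.

The terms $\hat\pi(y)g(\xi_y)$, $y\in\mathcal Y_0$, have mean zero and are $O(2^{\ell'-k})$. Each shares variables with at most $4^{\ell'+1}$ terms. Their sum therefore has variance $O(2^{4\ell'-k})$, which tends to zero. This proves Theorem 3.

Theorem 4 follows, since $\mathcal C\to\bar H$, the functions $d_s$ are monotone, and $\eta$ is arbitrary. □

### A.3. Proof of Theorem 5(i)

#### A.3.1. Expanding the determinant

Write $Q=T+\Xi D$, where $\Xi=\operatorname{diag}(\xi_s)$ and $D(s,s\cdot x)=x/2$. Put $R=Q-\Pi$ and $T_0=T-\Pi$. Since $R\Pi=0$, we have $I-zQ=(I-zR)(I-z\Pi)$. Hence

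$$F(z):=\det(I-zR)=\frac{\det(I-zQ)}{1-z}.$$

Since $T_0^k=0$ and $D\Pi=0$,

$$I-zR=(I-\Xi G(z))(I-zT_0),\qquad G(z)=\sum_{j=1}^kz^jDT^{j-1}. \tag{A.11}$$

In particular, $F(z)=\det(I-\Xi G(z))$. The $(s,s')$ entry of $DT^{j-1}$ is $\pm2^{-j}$ if there is a walk of length $j$ from $s$ to $s'$, and is zero otherwise.

A *linking* of length $n$ of a set $U\subseteq\mathbb S$ consists of a permutation $\tau$ of $U$ and, for each $s\in U$, a walk from $s$ to $\tau(s)$ of length between $1$ and $k$. The lengths must sum to $n$. Let $M_n(U)$ be the number of such linkings, and put

$$K_n:=4^{-n}\sum_U\sigma^{2|U|}M_n(U)^2. \tag{A.12}$$

Write $F(z)=\sum f_nz^n$. The coefficient of $\prod_{s\in U}\xi_s$ in $f_n$ has modulus at most $2^{-n}M_n(U)$. These monomials are orthogonal, so

$$\mathbf Ef_n^2\le K_n. \tag{A.13}$$

Let $\sum B_nz^n$ be the adjugate of $I-\Xi G(z)$. Its $(x,y)$ entry is the determinant obtained on replacing row $y$ by the unit vector at $x$. To a term of degree $n$ with variables $U$, add the walk of length $k$ from $y$ to $x$. This gives, injectively, a linking of $U\cup\{y\}$ of length $n+k$. Therefore

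$$\mathbf EB_n(x,y)^2\le4^k\sigma^{-2}K_{n+k}. \tag{A.14}$$

#### A.3.2. Bounding (A.12)

**Claim 14.** *For every $r>\theta$ and all large $k$, we have $K_n\le r^{2n}$ whenever $k/2\le n\le2k^2$.*

*Proof.* Join the walks of a linking along each cycle of $\tau$, and call the visits at which they start *marked*. Root each resulting closed walk at the marked visit whose state is lexicographically first. We obtain a set $w$ of rooted closed walks, with distinct roots and total length $n$, which we call a *family*.

Let $m_s(w)$ be the number of visits of $w$ to $s$, and let $v(w)$ be the number of states visited. At most $\prod_{s\in U}m_s(w)$ linkings of $U$ give $w$, because the marked visits determine the linking.

Write $w\sim w'$ if the two families arise from linkings of a common set. Let $\Delta$ be the largest number of families related to any one family. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

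$$4^nK_n\le\sum_{w\sim w'}\prod_s\left(1+\sigma^2m_s(w)m_s(w')\right)\le\Delta\sum_w\prod_s\left(1+\sigma^2m_s(w)^2\right).$$

For integers $m\ge1$ we have $1+\sigma^2m^2\le2^{m-1}(1+\sigma^2)^m$. Thus

$$K_n\le\theta^{2n}\,\Delta\sum_w2^{-v(w)}. \tag{A.15}$$

We show that each of the last two factors is at most $e^{o(n)}$, uniformly in the stated range.

For every $i$, a family has at most $2^{i+1}+n/i$ members. It therefore has $O(n/\log n)$ members. A multiset of that size from $n$ objects can be chosen in $e^{o(n)}$ ways. The same holds for a list of that many positive integers with sum at most $n$. Call a closed walk *short* if its length is at most $k$, and *long* otherwise.

*The factor $\Delta$.* If $w'\sim w$, then all marked states of $w'$ are among the at most $n$ states of $w$. A short walk is determined by its root and its length. So the short walks of $w'$ can be chosen in $e^{o(n)}$ ways.

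In a long walk of length $j$, start at the root and repeatedly jump to the last marked visit within $k$ steps, until the walk is completed. Two consecutive jumps cover more than $k$ steps, so there are at most $3j/k$ jumps. For each jump, record its starting state, its length, and whether it completes a walk. This determines all the long walks. There are at most $(2nk+1)^{3n/k}=e^{o(n)}$ possible records.

*The sum.* It suffices to show that at most $2^ve^{o(n)}$ families have $v(w)=v$. We describe a family by copying repeated blocks, as in Lempel–Ziv coding [19].

Choose a maximal collection of pairwise disjoint short walks of $w$, and let $V_0$ be the set of their states. Each of them repeats a simple cycle. They are therefore described by two lists of lengths and $|V_0|$ letters. Every other short walk meets $V_0$. It is described by a state of $V_0$, its length, and the number of steps from that state to its root. Together these have $e^{o(n)}$ descriptions.

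Concatenate the words of the long walks and record their lengths. Let $\beta=\lfloor\sqrt k\rfloor$. Call a position *interior* if it is not among the first $\beta$ positions of its own word. Call an interior position *old* if the state reached there belongs to $V_0$ or was reached at an earlier interior position. At most $v-|V_0|+\beta n/k$ positions are not old.

Working from right to left, cover the old positions by disjoint blocks of length $\beta$ that end at old positions. There are at most $n/\beta$ blocks. Each is a copy of a block that ends earlier, or of the end of a state in $V_0$. Their positions and sources can be chosen in at most $(2n^2+1)^{n/\beta}=e^{o(n)}$ ways. Given the uncovered letters, the word can now be recovered from left to right. In total we have specified at most $v+\beta n/k=v+o(n)$ letters, as required. □

#### A.3.3. Finalizing

Fix $1<z_0<1/\theta$. There are at most $2^j$ necklaces of length $j$, and each has $\mathbf EW_\gamma=2^{-j}$ and $\mathbf EW_\gamma^2=(\theta^2/2)^j$. Hence the two series

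$$\sum_\gamma\left(W_\gamma^2+4^{-|\gamma|}\right)z_0^{2|\gamma|},\qquad\sum_jz_0^j\Big|\sum_{|\gamma|=j}(W_\gamma-2^{-j})\Big|$$

have finite expectation. Taking logarithms of all but finitely many factors shows that (5.1) converges uniformly in $|z|\le z_0$, almost surely. Its zeros there are exactly those of the numerators, and they are finite in number.

The identity $\det(I-zQ)=\exp(-\sum_jz^j\operatorname{tr}Q^j/j)$ gives, as formal series,

$$\det(I-zQ)=\prod_\gamma\left(1-W(\gamma)z^{|\gamma|}\right),$$

where $W(\gamma)$ is the weight of the closed walk of $\gamma$. For $Q=T$ this reads $1-z=\prod_\gamma(1-(z/2)^{|\gamma|})$. By Section 3.3, we can couple all the environments so that $W(\gamma)=W_\gamma$ whenever $|\gamma|\le k/2$. Then $F$ and $F_\infty$ have the same coefficients up to degree $k/2$.

Let $n=k^2$, and choose $r>\theta$ with $rz_0<1$. By (A.13), Claim 14 and the Borel–Cantelli lemma, almost surely

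$$\tilde F(z):=\sum_{j\le n}f_jz^j\to F_\infty(z)\qquad\text{uniformly in }|z|\le z_0. \tag{A.16}$$

It remains to compare $\tilde F$ with $F$. Let $A(z)=\sum A_jz^j$ be the adjugate of $I-zR$. By (A.11), $A_j=\sum_{i\le\min(j,k-1)}T_0^iB_{j-i}$. In the Euclidean operator norm, $\|T_0^i\|\le1$. So (A.14) and Claim 14 give

$$\mathbf E\|A_j\|\le k4^k\sigma^{-1}r^j\qquad(0\le j\le n).$$

Put $\tilde A(z)=\sum_{j<n}A_jz^j$. There is $c>0$ such that, almost surely, for all large $k$ and all $|z|\le z_0$,

$$\|\tilde A(z)\|\le8^k,\qquad\|z^nA_n\|\le e^{-ck^2}. \tag{A.17}$$

Comparing coefficients in $(I-zR)A=FI$ and in $F'=-\operatorname{tr}(RA)$ gives

$$(I-zR)\tilde A=\tilde FI-z^nA_n,\qquad\tilde F'=-\operatorname{tr}(R\tilde A). \tag{A.18}$$

Choose a circle about $0$, of radius less than but arbitrarily close to $z_0$, and a segment joining it to $0$, both free of zeros of $F_\infty$. By (A.16), $|\tilde F|$ is eventually bounded away from zero on this set. By (A.17) and (A.18), $I-zR$ is invertible there, with inverse $\tilde A(\tilde FI-z^nA_n)^{-1}$. Since $\|R\|\le3$,

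$$\frac{F'}{F}=-\operatorname{tr}\left(R(I-zR)^{-1}\right)=\frac{\tilde F'}{\tilde F}+O\left(16^ke^{-ck^2}\right).$$

We integrate from $0$, where $F=\tilde F=1$, and obtain $F/\tilde F\to1$ uniformly on the circle. By the maximum principle, $F\to F_\infty$ uniformly inside it. Hurwitz's theorem gives the statement about eigenvalues. □

### A.4. Proof of Theorem 5(ii)

Fix $0<r<\theta$ and an integer $d\ge2$ such that $2(r/\theta)^d<1$. Put $\beta=\lfloor\sqrt k\rfloor$ and $n=d(k-\beta)$. Constants may depend on $d$ and on the law of $\xi$.

#### A.4.1. Isolating simple cycles

In words, write $0$ for the letter $-1$. Define $d$ *markers* of length $\beta$,

$$u_i=1\,0^i\,1\,0^{\beta-i-3}\,1\qquad(1\le i\le d),$$

and put $u_{d+1}=u_1$. For large $k$, a nonempty proper suffix of a marker is a prefix of a marker only if it has length one.

Let $V_i$ be the set of states $u_i\,\alpha\,v\,u_{i+1}$, with $|\alpha|=\beta$ and $|v|=k-3\beta$, in which markers occur only at the two ends. Call $\alpha$ the *label*, and let $V_{i,\alpha}$ be the part of $V_i$ with that label. A uniform choice of $\alpha$ and $v$ creates an extra marker with probability at most $dk2^{1-\beta}$. So there is a set $\mathcal L$ of at least $2^{\beta-1}$ labels such that $|V_{i,\alpha}|\ge2^{k-3\beta-1}$ for all $i$ and all $\alpha\in\mathcal L$.

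Suppose that a closed walk visits every $V_i$. For each $i$, its periodic word contains an occurrence of $u_i$ for which the next marker is $u_{i+1}$ and starts $k-\beta$ places later. These are $d$ different gaps between consecutive markers, so the walk has length at least $n$. If its length is exactly $n$, then its cyclic word is

$$u_1\alpha_1v_1\,u_2\alpha_2v_2\cdots u_d\alpha_dv_d .$$

We call these closed walks *tours*. They correspond to the elements of $V_1\times\cdots\times V_d$.

Measure time on a tour in $\mathbb Z/n\mathbb Z$, starting from its visit to $V_1$. Every state of a tour contains a whole marker. Thus the state determines its time, in the same way for all tours. In particular, a tour is a simple cycle and meets each $V_i$ in one state $s_i$.

Let $(\xi'_s)$ be an independent copy of $(\xi_s)$. For $E\subseteq\{1,\ldots,d\}$, let $Q_E$ use $\xi'$ on $\bigcup_{i\in E}V_i$ and $\xi$ elsewhere. A closed walk that misses some $V_i$ cancels in the alternating sum over $E$. Hence

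$$\sum_E(-1)^{|E|}\operatorname{tr}Q_E^j=\begin{cases}0,&0\le j<n,\\ nM,&j=n,\end{cases} \tag{A.19}$$

where

$$M=\sum_{\text{tours }\gamma}\pm\,W^\circ(\gamma)\prod_{i=1}^d\zeta_{s_i},\qquad\zeta_s=\frac{\xi_s-\xi_s'}{2}. \tag{A.20}$$

The signs are deterministic, and $W^\circ(\gamma)$ is the product of the weights of the $n-d$ steps that start outside $\bigcup_iV_i$.

#### A.4.2. Bounding (A.20) from below

For $\alpha\in\mathcal L$, consider the tours all of whose labels equal $\alpha$. Let $M_\alpha$ be their contribution to $M$, and let $Z_\alpha$ be the sum of $W^\circ(\gamma)^2$ over them. There are at least $2^{n-2d\beta-d}$ such tours, and $\mathbf Eq^2=\theta^2/2$. Therefore

$$\mathbf EZ_\alpha\ge\theta^{2n}2^{-2d\beta}. \tag{A.21}$$

A state of such a tour determines its time and contains every position of the label, so it determines $\alpha$. The variables $M_\alpha$ are thus independent.

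**Claim 15.** *For large $k$, $\mathbf P(Z_\alpha\ge\mathbf EZ_\alpha/2)\ge1/32$.*

*Proof.* We use a fractional moment, as is usual for multiplicative cascades [10]. By symmetry, $2\mathbf Eq^3=(3\theta^2-1)/2$. Since $2\theta^3-3\theta^2+1=(1-\theta)^2(1+2\theta)>0$, we have

$$\frac{\mathbf Eq^3}{\mathbf Eq^2}=\chi\theta\qquad\text{for some }\chi<1.$$

Write $Z=Z_\alpha$ and fix one of its tours $\gamma$. For a set $O$ of times, let $Z_O$ be the contribution of the tours whose state agrees with that of $\gamma$ exactly at the times in $O$. Let $N_O$ be the number of these tours.

A letter in which two tours differ stays in the state for $k$ steps. So $O$ is a union of at most $d$ cyclic intervals, and at most $(n+1)^{2d}$ sets occur. If $O$ is nonempty and is not the set of all times, then the tours share at least $|O|+k-1$ letters, so $N_O\le2^{n-|O|-k+1}$. If $O$ is the set of all times, then $N_O=1$.

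Apart from at most $2d$ exceptions, a step starting at a time in $O$ is a step of $\gamma$ counted in $W^\circ$. A step starting at a time outside $O$ starts from a state that is not on $\gamma$. Bound the exceptional weights by one, condition on the variables of $\gamma$, and apply Jensen's inequality. For nonempty $O$ this gives

$$\frac{\mathbf E\left[W^\circ(\gamma)^2Z_O^{1/2}\right]}{\mathbf EW^\circ(\gamma)^2}\le CN_O^{1/2}\left(\frac{\theta^2}{2}\right)^{(n-|O|)/2}(\chi\theta)^{|O|}\le C\theta^n\max\left\{2^{(1-k)/2},\chi^n\right\}.$$

By (A.21), the sum of these bounds over $O$ is $o((\mathbf EZ)^{1/2})$. The variable $Z_\emptyset$ is independent of $W^\circ(\gamma)$, so the ratio for $O=\emptyset$ is at most $(\mathbf EZ)^{1/2}$. Using $Z^{1/2}\le\sum_OZ_O^{1/2}$ and summing over $\gamma$, we obtain

$$\mathbf EZ^{3/2}=\sum_\gamma\mathbf E\left[W^\circ(\gamma)^2Z^{1/2}\right]\le2(\mathbf EZ)^{3/2}.$$

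Hölder's inequality gives $\mathbf EZ/2\le(\mathbf EZ^{3/2})^{2/3}\,\mathbf P(Z\ge\mathbf EZ/2)^{1/3}$, which proves the claim. □

Given the variables outside $\bigcup_iV_i$, the sum $M_\alpha$ is multilinear of degree $d$ in the $\zeta_s$, with second moment $(\sigma^2/2)^dZ_\alpha$. Put

$$\mu_k:=\tfrac12(\sigma^2/2)^{d/2}\,\theta^n\,2^{-d\beta}.$$

By Claim 15, Lemma 10 and the Paley–Zygmund inequality, $\mathbf P(|M_\alpha|\ge\mu_k)$ is bounded below by a positive constant. By independence, the number of labels with $|M_\alpha|\ge\mu_k$ tends to infinity in probability.

For each $i$ and each label $\alpha$, multiply all the $\zeta_s$ with $s\in V_{i,\alpha}$ by an independent uniform sign $\varepsilon_{i,\alpha}$. This leaves the law of $M$ unchanged. It turns $M$ into a multilinear polynomial in the signs, in which $\varepsilon_{1,\alpha}\cdots\varepsilon_{d,\alpha}$ has coefficient $M_\alpha$. These monomials involve disjoint variables. Lemma 11, applied conditionally on $\xi$ and $\xi'$, gives

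$$\mathbf P(|M|<\mu_k/2)\to0. \tag{A.22}$$

#### A.4.3. Finalizing

Let $\mathcal E$ be the set of matrices with at most $ck$ eigenvalues of modulus greater than $r$. Applying the Cauchy–Schwarz inequality once for each $V_i$ gives the decoupling inequality (see [8])

$$\mathbf P(Q_E\in\mathcal E\text{ for all }E)\ge\mathbf P(Q\in\mathcal E)^{2^d}. \tag{A.23}$$

On the event on the left, list the eigenvalues of modulus greater than $r$ of all the matrices $Q_E$ as $y_1,\ldots,y_e$. Here $e\le2^dck\le n$ if $c$ is small. The polynomial

$$g(\lambda)=\lambda^{n-e}\prod_{i=1}^e(\lambda-y_i)$$

is monic of degree $n$, so (A.19) gives $\sum_E(-1)^{|E|}\operatorname{tr}g(Q_E)=nM$. It vanishes at the listed eigenvalues and has modulus at most $r^{n-e}2^e$ at all the others. Hence

$$|M|\le2^d\,2^k\,r^n\,(2/r)^{2^dck}.$$

Since $2^k(r/\theta)^n=(2(r/\theta)^d)^ke^{o(k)}$, the right side is less than $\mu_k/2$ when $c$ is small enough and $k$ is large. By (A.22) and (A.23), $\mathbf P(Q\in\mathcal E)\to0$. This proves (ii).

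Parts (i) and (ii) together give (5.2). Its limit is less than $1$, because every $W_\gamma$ is less than $1$ and only finitely many of the numbers $W_\gamma^{1/|\gamma|}$ exceed $(1+\theta)/2$. □

### A.5. Proof of Theorems 6 and 7

We use the standard block martingale argument (see [15]). By Theorem 4, with probability tending to one there is an integer $\tau\le8k/(7\mathcal C)$ with $\max_sd_s(\tau)\le1/4$. Fix such an environment. Any two rows of $Q^j$ are then at total variation distance at most $2^{-\lfloor j/\tau\rfloor}$. The sum of these bounds over $j\ge0$ is $2\tau$.

Let $g$ be a function of one transition, with values in an interval of length one, and let $\Sigma=\sum_{t=1}^ng(S_{t-1},S_t)$. Reveal $S_0$, and then reveal the chain in blocks of $\tau$ steps. Given the past, each increment of the Doob martingale of $\Sigma$ lies in an interval of length $3\tau$. Of this, $\tau$ comes from the current block and $2\tau$ from the conditional mean of the later terms.

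If $n\ge\tau$, there are at most $3n/\tau$ increments. The Azuma–Hoeffding inequality and (5.3) give

$$\mathbb P(\Sigma-\mathbb E\Sigma>ne_n)\le\exp\left(-\frac{2ne_n^2}{27\tau}\right)\le\frac{\delta}{2|\mathcal A|}. \tag{A.24}$$

If $n<\tau$, then $e_n>1$ and this probability is zero. The same bound applies to $-g$.

For each system in $\mathcal A$, take

$$g=\mathbb I\{|f_t|\ge a\}\left(\mathbb I\{X_tf_t<0\}-L\right).$$

Then $\mathbb E\Sigma=0$ and $\Sigma=\nu(\hat L_n-L)$. A union bound over both tails and all systems proves Theorem 7.

For Theorem 6, use the upper tail for this $g$ on the future sample, and the lower tail for $\mathbb I\{X_tf_t<b\}$ on the past sample. With probability at least $1-\delta$, every system with $\nu\ge\omega n$ satisfies

$$\Upsilon_{m,n}\le\frac{e_n}{\omega}+e_m+L-L^{(b)}.$$

Admissibility gives $L-L^{(b)}\le0$, which completes the proof. □
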